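# Robust Bayesian Optimization with the MMD Kernel: Regret Bounds without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayesian Optimization seeks a design that performs well under random, unobserved perturbations. The AIRBO algorithm of Yang et al. handles arbitrary perturbation laws with a Gaussian kernel built on the Maximum Mean Discrepancy (MMD). Its analysis assumes that the robust objective belongs to the Reproducing Kernel Hilbert Space (RKHS) of that kernel. On the space of all input distributions, no nonzero objective does. In this paper, we determine what this misspecification costs. Every constant exploration multiplier incurs linear regret on some finite family of input distributions, even with exact MMD values. A multiplier proportional to the square root of the information gain restores the usual regret bound for every family, and this order is necessary up to a logarithmic factor. The upper bound rests on a dimension-free inequality for Gaussian kernel matrices. We also give matching upper and lower bounds on the information gain over arbitrary input distributions. For the rational quadratic base kernel used in AIRBO, the resulting regret is $n^{1/2+o(1)}$ under any input uncertainty.

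## 1 Introduction

Bayesian Optimization tunes an expensive function $f$ by fitting a Gaussian Process (GP) to past evaluations. In manufacturing and control, the requested design is often not the one that gets evaluated. A robot sent to $x$, for instance, arrives at an unobserved point $x'\sim P_x$, and the shape of $P_x$ may change with the terrain. The quantity to maximize is then the robust objective $\hat f(P_x)=\mathbb E_{P_x}[f]$.

Existing methods represent $P_x$ by its kernel mean embedding. Oliveira et al. [2] and Kirschner and Krause [3] use the inner product of embeddings, called the integral kernel. Yang et al. [1] use the MMD kernel $\hat k(P,Q)=\exp(-\alpha\,\mathrm{MMD}^2(P,Q))$. Citing its universality [4], they assume that $\hat f$ has bounded norm in its RKHS, a condition known as *realizability*. They bound the information gain only when all $P_x$ are translates of one distribution. Universality, however, guarantees approximation and not membership. This raises our question: *does optimization with the MMD kernel work for arbitrary uncertain inputs when only $f$ is assumed to be regular?*

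Related results do not settle this. Minh [5] shows that Gaussian RKHSs on Euclidean domains contain no nonzero polynomial, and Karvonen and Oates [6] quantify the overconfidence of Gaussian kernels in fixed dimension. Misspecified bandit bounds [7, 8] start from an approximant with controlled norm and uniform error. Universality supplies no rate for such an approximant on our infinite-dimensional input space. Lattimore [9] shows that adaptively collected noise can force wide confidence intervals, whereas the obstruction found here is a bias. Janz et al. [10] obtain sharp information gain rates for inputs in $\mathbb R^d$.

In this work, we show that the answer depends on the exploration multiplier. We identify the bias of the MMD surrogate and propose a multiplier that covers it (Sec. 3). We then prove a regret bound without realizability, show that much smaller multipliers fail, and determine the worst-case information gain (Sec. 4). The main inequality builds on Vybíral's variant of the Schur product theorem [11]. Sec. 5 compares the resulting guarantees with those of the baselines.

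## 2 Problem Formulation

In this section, we fix the observation model and recall the surrogate of [1].

### 2.1 Optimization with Uncertain Inputs

Let $\Omega=[0,1]^d$ and let $\mathcal P$ be the set of probability measures on $\Omega$. The base kernel $k$ is continuous and strictly positive definite, with $k(u,u)=1$. We assume only that $f$ lies in its RKHS $\mathcal H_k$, with $\|f\|_k\le B$. The mean embedding $\psi_P=\int k(u,\cdot)\,dP(u)$ satisfies
$$\|\psi_P\|_k\le1,\qquad \hat f(P)=\langle f,\psi_P\rangle_k,\qquad \mathrm{MMD}(P,Q)=\|\psi_P-\psi_Q\|_k .$$

A known family $\{P_x:x\in\mathcal X\}\subset\mathcal P$ describes the input uncertainty. In round $t$ we choose $x_t$ and observe $y_t=f(x_t')+\zeta_t$. The input $x_t'\sim P_{x_t}$ is hidden, and $\zeta_t$ is independent $\sigma_\zeta$-sub-Gaussian noise. The total noise $\varepsilon_t=y_t-\hat f(P_{x_t})$ is conditionally $R$-sub-Gaussian, where one may take $R^2=B^2+\sigma_\zeta^2$. The cumulative regret is
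$$\mathrm{Reg}_n=\sum_{t=1}^n\Big(\max_x\hat f(P_x)-\hat f(P_{x_t})\Big).$$
All maxima over $\mathcal X$ are assumed to be attained.

### 2.2 Bayesian Optimization with the MMD Kernel

**Surrogate:** Fix $\alpha,\sigma>0$ and let $\hat k(P,Q)=\exp(-\alpha\|\psi_P-\psi_Q\|_k^2)$. With a zero prior mean, the posterior after $t$ rounds is
$$\hat\mu_t(P)=\mathbf k_t(P)^T(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf y_t,\qquad \hat\sigma_t^2(P)=1-\mathbf k_t(P)^T(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(P),$$
where $\mathbf K_t=[\hat k(P_{x_i},P_{x_j})]_{i,j\le t}$ and $\mathbf k_t(P)=[\hat k(P_{x_i},P)]_{i\le t}$.

The information gain is $I_t=\frac12\ln\det(\mathbf I+\sigma^{-2}\mathbf K_t)$. We write $\hat\gamma_n$ for its supremum over $n$ members of the family, and $\Gamma_n$ for its supremum over $n$ members of $\mathcal P$.

**Acquisition:** Given multipliers $\beta_t\ge0$, the algorithm selects
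$$x_{t+1}\in\arg\max_x\ \hat\mu_t(P_x)+\beta_t\hat\sigma_t(P_x).\tag{1}$$
This is AIRBO with exact MMD values and fixed hyperparameters.

## 3 Proposed Method

We first explain why the surrogate is misspecified, and then adjust the multiplier.

### 3.1 Locating the Misspecification

Realizability holds if $\|\psi_{P_x}\|_k$ does not depend on $x$, as for translation families under a stationary $k$. On such a family, expanding the exponential gives $\hat k(P,Q)\succeq2\alpha e^{-2\alpha}\langle\psi_P,\psi_Q\rangle_k$ in the semidefinite order. Hence $\hat f$ has norm at most $e^\alpha B/\sqrt{2\alpha}$.

It fails for mixtures. Along $(1-s)P+sQ$, $s\in[0,1]$, with $\psi_P\ne\psi_Q$, the kernel $\hat k$ is a univariate Gaussian kernel and $\hat f$ is affine in $s$. By Minh's theorem [5], realizability forces $\hat f(P)=\hat f(Q)=0$. In particular, only $f=0$ is realizable on $\mathcal P$.

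The resulting bias grows with the dimension. Let the embeddings of $P_1,\dots,P_D$ form a regular simplex of small radius $r$, and let $Q$ be their average. The objective satisfies $\hat f(Q)=\frac1D\sum_i\hat f(P_i)$. A draw $F$ from the prior instead satisfies
$$F(Q)\approx e^{\alpha r^2}\,\frac1D\sum_iF(P_i),$$
with an error of standard deviation $O(\alpha r^2/\sqrt D)$. So the truth can lie order $\sqrt D$ standard deviations from what the prior expects.

### 3.2 Calibrating the Exploration Multiplier

We keep the surrogate and use
$$\beta_t=B\sqrt{10(1+\alpha^{-1})\big(2I_t+\ln(2+\sigma^{-2})\big)}+\frac R\sigma\sqrt{2I_t+2\ln(1/\delta)}.\tag{2}$$
The second term is the standard allowance for noise. The first replaces the bound on $\|\hat f\|_{\hat k}$ required in [1], and it can be computed from the observed kernel matrix.

## 4 Theoretical Analysis

Our first result shows that, on any design, a linear function behaves as if its squared Gaussian RKHS norm were at most a constant times the information gain.

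**Theorem 1 (Linear functions under a Gaussian kernel).** *Let $z_1,\dots,z_n$ lie in the unit ball of a real Hilbert space, and let $f$ be any vector of that space. Put $\ell_i=\langle f,z_i\rangle$ and $K_{ij}=e^{-\alpha\|z_i-z_j\|^2}$. For all $\alpha,\sigma>0$,*
$$\boldsymbol\ell^T(\mathbf K+\sigma^2\mathbf I)^{-1}\boldsymbol\ell\le5(1+\alpha^{-1})\,\|f\|^2\,\ln\det(\mathbf I+\sigma^{-2}\mathbf K).$$

The proof is in Appendix B.1.

**Remark.** Vybíral [11] proves $\mathbf M\circ\mathbf M\succeq\frac1n\mathbf 1\mathbf 1^T$ for every real correlation matrix $\mathbf M$, where $\circ$ is the entrywise product. For distinct points this gives $\mathbf 1^T\mathbf K^{-1}\mathbf 1\le n$. A bound of order $n$ yields no regret guarantee. Theorem 1 replaces $n$ by the log-determinant and treats linear functions.

**Theorem 2 (Regret without realizability).** *Let $\|f\|_k\le B$, let the family $\{P_x\}$ be arbitrary, and run (1) with the multiplier (2). With probability at least $1-\delta$,*
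$$|\hat\mu_t(P)-\hat f(P)|\le\beta_t\hat\sigma_t(P)\qquad\text{for all }t\ge0,\ P\in\mathcal P,$$
*and for all $n$,*
$$\mathrm{Reg}_n\le\beta_n\sqrt{\frac{8nI_n}{\ln(1+\sigma^{-2})}}=O\Big(\sqrt{n\hat\gamma_n\big(\hat\gamma_n+\ln(1/\delta)\big)}\Big).$$
*The implied constant depends only on $B,R,\alpha,\sigma$.*

The proof is in Appendix B.2. This is the exact-kernel rate of [1, Theorem 1], with the realizability assumption removed. The next result shows that the first term of (2) cannot be made much smaller.

**Theorem 3 (Small multipliers fail).** *Let $f\in\mathcal H_k$ be non-constant and negative somewhere. There are $b>0$ and $D_0$ such that, for every integer $D\ge D_0$, there exist a family of $D+1$ input distributions and numbers $\Delta,T_0>0$ with the following property. For every $\sigma^2\ge2/D$, every $n$, and all multipliers $0\le\beta_t\le b\sqrt D/100$, which may depend on the past, rule (1) satisfies*
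$$\mathrm{Reg}_n\ge\Delta\,(n-\sigma^2T_0)$$
*with probability at least $1-2\exp(-2^{-16}D\sigma^2b^2/R^2)$.*

*If $k$ is a Matérn-$\nu$ kernel, then $\Delta\ge cD^{-5/2-2\nu/d}$ and $T_0\le CD^{5+4\nu/d}$, with $c,C>0$ independent of $D$ and $\sigma$.*

The proof is in Appendix B.3. The sign condition says that $f$ falls below the prior mean somewhere, as a negated loss or a centred objective does.

**Remark.** On this family with $\sigma=1$, we have $I_t\le D\ln(2+t)$. Hence the multiplier $\frac b{100}\sqrt{I_t/\ln(2+t)}$ has linear regret, while (2), of order $\sqrt{I_t}$, always satisfies Theorem 2. The dependence of (2) on the information gain is therefore optimal up to a factor $\sqrt{\ln t}$. Theorem 3 does not contradict [1], whose multiplier contains the assumed bound on $\|\hat f\|_{\hat k}$.

It remains to bound $\hat\gamma_n\le\Gamma_n$. A *rational quadratic mixture* is a finite convex combination of kernels $(1+\|u-v\|^2/\theta)^{-a}$ with $a,\theta>0$. Up to scaling, this is the base kernel implemented in [1].

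**Theorem 4 (Information gain over arbitrary inputs).** *Fix $\alpha,\sigma>0$ and let $n\to\infty$.*

*(a) If $k$ is a Matérn-$\nu$ kernel and $p=d/(2\nu+d)$, then*
$$\Gamma_n=n^p\exp\Big(\Theta\big((\ln n)^{1/(2+p)}\big)\Big).$$

*(b) If $k$ is a rational quadratic mixture, then*
$$\Gamma_n=\exp\Big(\Theta\big((\ln n)^{d/(d+1)}\big)\Big).$$

The proof is in Appendix B.4. For comparison, [1, Theorem 2] gives $O(n^{d(d+1)/(r+d(d+1))}\ln n)$ for translation families and $r$ times differentiable kernels. For both kernel classes above, Theorem 4 has a smaller exponent and covers every family.

## 5 Evaluation

The comparisons in this section follow from the theorems. We report no numerical experiments.

**Calibrated multiplier:** Theorems 2 and 4 give the following guarantees for every family and every $f\in\mathcal H_k$. The second column is from [10].

| Base kernel | Information gain of $k$ on $\Omega$ | $\Gamma_n$ | Regret bound with (2) |
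|---|---|---|---|
| Matérn-$\nu$ | $\Theta(n^p)$ | $n^{p+o(1)}$ | $n^{1/2+p+o(1)}$ |
| Rational quadratic mixture | $O((\ln n)^{d+1})$ | $n^{o(1)}$ | $n^{1/2+o(1)}$ |

The Matérn bound is sublinear when $\nu>d/2$. In both rows, $\Gamma_n$ exceeds the information gain of the base kernel by more than any power of $\ln n$, and by less than any power of $n$.

**Smaller multipliers:** The experiments of [1] use $\beta_t=2$. By Theorem 3, every constant multiplier has linear regret on some fixed finite family, with probability as close to one as desired.

Now take a Matérn kernel, a fixed $\sigma$, and a schedule bounded by $\bar\beta=n^{o(1)}$ up to time $n$. Choosing $D=\lceil(100\bar\beta/b)^2+\ln n\rceil$ gives regret $n^{1-o(1)}$ with probability tending to one. On the same horizon-dependent family, (2) has regret at most $n^{1/2+o(1)}$.

**Integral kernel:** For the kernel of [2], $\hat f$ has norm at most $B$, so the first term of (2) can be replaced by $B$. Take the family of Theorem 3 with a large fixed $D$. Following the idea of increasing the regularization [14], set
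$$\sigma^2=1+R^2\big((D+1)\ln(1+n)+2\ln(1/\delta)\big),\qquad \beta_t=B+1.$$
The second term of (2) is then at most one up to time $n$, and the integral kernel has regret $O(\sqrt n\ln n)$. With the same $\sigma$ and $\beta_t$, the MMD kernel has regret at least $\Delta n-O(\ln n)$. The two runs differ only in the outer Gaussian.

## 6 Discussion and Conclusion

The MMD kernel does not contain the robust objective in its RKHS, and this can cause linear regret. The bias is nevertheless at most a constant times $B\sqrt{1+I_t}$ posterior standard deviations, for every design and every input family. A computable multiplier therefore recovers the standard regret bound.

Several directions remain open. Our results use exact MMD values, fixed hyperparameters and a zero prior mean, so they do not say whether fitting the hyperparameters removes the failure. A factor $\sqrt{\ln t}$ separates the sufficient and insufficient multipliers, and the constants in the exponents of Theorem 4 are undetermined. One can also change the surrogate: adding the integral kernel to $\hat k$ makes $\hat f$ realizable with norm at most $B$.

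## Appendix A: Auxiliary Bounds

For $\mathbf A\succeq0$, write $\Lambda(\mathbf A)=\ln\det(\mathbf I+\sigma^{-2}\mathbf A)$. Positive constants $c,C$ may change from line to line.

**Lemma 1.** *The function $\Lambda$ is monotone in the semidefinite order, and:*

*(a) $\operatorname{tr}[\mathbf A(\mathbf A+\sigma^2\mathbf I)^{-1}]\le\Lambda(\mathbf A)$.*

*(b) $\Lambda(\mathbf A)\le\Lambda(\mathbf A\circ\mathbf C)$ if $\mathbf C\succeq0$ has unit diagonal.*

*(c) $\Lambda(\mathbf{EAE})\le\max(1,\|\mathbf E\|^2)\,\Lambda(\mathbf A)$ if $\mathbf E$ is diagonal.*

*(d) $\Lambda(\mathbf A+\mathbf v\mathbf v^T)\le\Lambda(\mathbf A)+\ln(1+\sigma^{-2}\|\mathbf v\|^2)$.*

*Proof.* Monotonicity follows from that of the eigenvalues, and (a) follows from $x/(1+x)\le\ln(1+x)$. Part (b) is Oppenheim's inequality $\det(\mathbf X\circ\mathbf C)\ge\det\mathbf X\prod_iC_{ii}$ [15], applied to $\mathbf X=\mathbf I+\sigma^{-2}\mathbf A$. For (c), use $\Lambda(\mathbf{EAE})=\Lambda(\mathbf A^{1/2}\mathbf E^2\mathbf A^{1/2})\le\Lambda(\|\mathbf E\|^2\mathbf A)$ and concavity of the logarithm. Part (d) follows from the matrix determinant lemma. ∎

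**Lemma 2** ([12]; see also [14]). *Consider a kernel with separable RKHS, predictable inputs, and conditionally $R$-sub-Gaussian noise. With probability at least $1-\delta$, for all $t$ and $P$,*
$$\big|\mathbf k_t(P)^T(\mathbf K_t+\sigma^2\mathbf I)^{-1}\boldsymbol\varepsilon_t\big|\le\frac R\sigma\sqrt{2I_t+2\ln(1/\delta)}\;\hat\sigma_t(P).$$

**Lemma 3** ([16, Theorem 12.3]). *Let $k$ be stationary with a spectral density $S$ that is positive and continuous away from the origin. The Gram matrix of points at mutual distance at least $1/L$ has least eigenvalue at least $c_dL^d\inf_{\|\omega\|\le C_dL}S(\omega)$.*

For $L\ge1$, this is at least $cL^{-2\nu}$ for a Matérn-$\nu$ kernel. A rational quadratic kernel is a gamma mixture of Gaussians, with
$$S(\omega)\propto\int_0^\infty t^{a-1-d/2}e^{-t-\theta\|\omega\|^2/(4t)}\,dt.$$
Restricting to $t\in[\|\omega\|+1,\|\omega\|+2]$ gives $S(\omega)\ge ce^{-C\|\omega\|}$. The least eigenvalue for a rational quadratic mixture is therefore at least $e^{-CL}$.

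**Lemma 4.** *Let $P_0$ be uniform on distinct points $u_1,\dots,u_m\in\Omega$ whose Gram matrix has least eigenvalue $\lambda$. The space $V=\{\sum_jc_jk(u_j,\cdot):\sum_jc_j=0\}$ has dimension $m-1$. If $v\in V$ and $\|v\|_k\le\sqrt\lambda/m$, then $\psi_{P_0}+v$ is the embedding of a probability measure.*

*Proof.* The functions $k(u_j,\cdot)$ are linearly independent. The coefficients of $v$ satisfy $|c_j|\le\|v\|_k/\sqrt\lambda\le1/m$. So the weights $1/m+c_j$ are nonnegative and sum to one. ∎

## Appendix B: Proofs of Section 4

### B.1 Proof of Theorem 1

By homogeneity assume $\|f\|=1$, so that $|\ell_i|\le1$. We work in the finite-dimensional span of $f,z_1,\dots,z_n$. Let $M(z,z')=e^{-\alpha\|z-z'\|^2/2}$, with RKHS $\mathcal G$ and Gram matrix $\mathbf M$. Then $\mathbf K=\mathbf M\circ\mathbf M$. Put $\mathbf G=(\mathbf M+\sigma^2\mathbf I)^{-1}$ and $\mathbf L=\operatorname{diag}(\boldsymbol\ell)$.

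**Step 1: an approximant.** Let $\phi_i=M(z_i,\cdot)$ and
$$\xi_i=\ell_i\phi_i+\alpha^{-1}\frac d{ds}M(z_i+sf,\cdot)\Big|_{s=0}.$$
Since $M$ is smooth, the derivative exists in $\mathcal G$ [17, Lemma 4.34]. Differentiating shows that $\xi_i(z)=\langle f,z\rangle\phi_i(z)$. The reproducing property then gives $\langle\xi_i,\phi_j\rangle=\ell_jM_{ij}$ and
$$\langle\xi_i,\xi_j\rangle=\ell_j\xi_i(z_j)+\alpha^{-1}\frac d{ds}\xi_i(z_j+sf)\Big|_{s=0}=(\ell_i\ell_j+\alpha^{-1})M_{ij}.$$
Thus the $\xi_i$ have Gram matrix $\mathbf H=\mathbf{LML}+\alpha^{-1}\mathbf M$.

The vectors $\phi_i\otimes\phi_i$ have Gram matrix $\mathbf K$. The ridge regression identity therefore reads
$$\boldsymbol\ell^T(\mathbf K+\sigma^2\mathbf I)^{-1}\boldsymbol\ell=\min_{T\in\mathcal G\otimes\mathcal G}\ \|T\|^2+\sigma^{-2}\sum_i\big(\ell_i-\langle T,\phi_i\otimes\phi_i\rangle\big)^2 .$$
Choose $T=\sum_{i,j}G_{ij}\,\xi_i\otimes\phi_j$. Because $\mathbf{GMG}\preceq\mathbf G$,
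$$\|T\|^2=\operatorname{tr}(\mathbf{HGMG})\le\operatorname{tr}(\mathbf{HG}).$$
Also $\langle T,\phi_i\otimes\phi_i\rangle=\ell_i(\mathbf{MGM})_{ii}=\ell_i(1-s_i)$, where
$$s_i=(\mathbf M-\mathbf{MGM})_{ii}=\sigma^2(\mathbf{MG})_{ii}\in[0,1].$$
The residual term is thus at most $\sigma^{-2}\sum_is_i=\operatorname{tr}(\mathbf{MG})$. Lemma 1(a,b) gives $\operatorname{tr}(\mathbf{MG})\le\Lambda(\mathbf M)\le\Lambda(\mathbf K)$. Hence
$$\boldsymbol\ell^T(\mathbf K+\sigma^2\mathbf I)^{-1}\boldsymbol\ell\le\operatorname{tr}(\mathbf{GLML})+(1+\alpha^{-1})\Lambda(\mathbf K).\tag{3}$$

**Step 2: the remaining trace.** Define $\mathbf M(u)=[M_{ij}e^{u\ell_i\ell_j}]$. With $z_i^\perp=z_i-\ell_if$, the matrix
$$N_{ij}=e^{-\alpha\ell_i^2/2}\,e^{-\alpha\|z_i^\perp-z_j^\perp\|^2/2}\,e^{-\alpha\ell_j^2/2}$$
is positive semidefinite, and
$$\mathbf M(u)=\sum_{r\ge0}\frac{(\alpha+u)^r}{r!}\,\mathbf L^r\mathbf N\mathbf L^r .$$
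Split each $\mathbf L^r\mathbf N\mathbf L^r$ into positive rank-one terms. The Cauchy–Binet formula then shows that $\det(\mathbf I+\sigma^{-2}\mathbf M(u))$ is a power series in $\alpha+u$ with nonnegative coefficients.

It follows that $h(t)=\Lambda(\mathbf M(\alpha e^t-\alpha))$ is the logarithm of a nonnegative combination of exponentials of $t$, and so is convex. Since $h(0)\ge0$,
$$\alpha\operatorname{tr}(\mathbf{GLML})=h'(0)\le h(t)/t\qquad\text{for all }t>0.$$

Take $u=\min(\alpha,1)$ and $t=\ln(1+u/\alpha)\ge(u/\alpha)\ln2$. Then
$$\mathbf M(u)=\mathbf E(\mathbf M\circ\mathbf C)\mathbf E,\qquad\mathbf K=(\mathbf M\circ\mathbf C)\circ\mathbf C',$$
where $\mathbf E=\operatorname{diag}(e^{u\ell_i^2/2})$ and
$$C_{ij}=e^{-u(\ell_i-\ell_j)^2/2},\qquad C'_{ij}=e^{-\alpha\|z_i^\perp-z_j^\perp\|^2/2-(\alpha-u)(\ell_i-\ell_j)^2/2}.$$
Both $\mathbf C$ and $\mathbf C'$ are positive semidefinite with unit diagonal, and $\|\mathbf E\|^2\le e$. Lemma 1(c,b) gives $h(t)\le e\Lambda(\mathbf K)$. Therefore
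$$\operatorname{tr}(\mathbf{GLML})\le\frac e{u\ln2}\Lambda(\mathbf K)\le4(1+\alpha^{-1})\Lambda(\mathbf K).$$
Substituting into (3) proves the theorem. ∎

### B.2 Proof of Theorem 2

Fix $t$ and $P$. Let $\mathbf w=(\mathbf K_t+\sigma^2\mathbf I)^{-1}\mathbf k_t(P)$, let $\hat{\mathbf f}_t=[\hat f(P_{x_i})]_{i\le t}$, and let $s=\hat\sigma_t(P)\in(0,1]$. Then
$$\hat\mu_t(P)-\hat f(P)=\big(\mathbf w^T\hat{\mathbf f}_t-\hat f(P)\big)+\mathbf w^T\boldsymbol\varepsilon_t .$$
Lemma 2 bounds the second term. It applies because $\hat k$ is a continuous kernel on a subset of the separable space $\mathcal H_k$.

For the first term, append $j=\lceil\sigma^2/s^2\rceil$ copies of $P$ to the design. Call the enlarged Gram matrix $\mathbf K_+$ and the enlarged vector of objective values $\hat{\mathbf f}_+$. For $\mathbf v=(\mathbf w,-1/j,\dots,-1/j)$,
$$\mathbf v^T\hat{\mathbf f}_+=\mathbf w^T\hat{\mathbf f}_t-\hat f(P),\qquad\mathbf v^T(\mathbf K_++\sigma^2\mathbf I)\mathbf v=s^2+\sigma^2/j\le2s^2.$$
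Taking a Schur complement gives
$$\Lambda(\mathbf K_+)=2I_t+\ln(1+js^2/\sigma^2)\le2I_t+\ln(2+\sigma^{-2}).$$
By the Cauchy–Schwarz inequality and Theorem 1,
$$(\mathbf v^T\hat{\mathbf f}_+)^2\le2s^2\cdot5(1+\alpha^{-1})B^2\big(2I_t+\ln(2+\sigma^{-2})\big).$$
This holds for every design, so the confidence bound follows.

The rest is the argument of [13]. On the confidence event, rule (1) loses at most $2\beta_{t-1}\hat\sigma_{t-1}(P_{x_t})$ in round $t$. The multipliers are nondecreasing, and
$$\ln(1+\sigma^{-2})\sum_{t\le n}\hat\sigma_{t-1}^2(P_{x_t})\le\sum_{t\le n}\ln\big(1+\sigma^{-2}\hat\sigma_{t-1}^2(P_{x_t})\big)=2I_n .$$
Cauchy–Schwarz gives the regret bound. ∎

### B.3 Proof of Theorem 3

**Step 1: the family.** Let $u^*$ maximize $f$. By continuity, there are $b>0$ and a cube $U\subset\Omega$ on which $f\le-b$ and $f\le f(u^*)-b$. Set $D_0=\max\{6,(64B/b)^2/\alpha\}$.

Let $P_0$ be uniform on $D+2$ grid points of $U$ with spacing of order $D^{-1/d}$, and let $\lambda$ be the least eigenvalue of their Gram matrix. Define
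$$r=\min\Big\{\frac{\sqrt\lambda}{D+2},\frac1{\sqrt{2\alpha}}\Big\},\qquad a=\alpha r^2\le\frac12,\qquad\eta=\frac a{\sqrt{\alpha D}},\qquad g_0=\frac{ab}{16}.$$
The choice of $D_0$ ensures $B\eta\le g_0/4$.

The vector $h=k(u^*,\cdot)-\psi_{P_0}$ satisfies $\langle f,h\rangle_k\ge b$, so $b/B\le\|h\|_k\le2$. Put
$$Q=(1-s)P_0+s\,\delta_{u^*},\qquad s=\eta/\|h\|_k\le1.$$
Then $\|\psi_Q-\psi_{P_0}\|_k=\eta$, and the gap $\Delta=\hat f(Q)-\hat f(P_0)$ obeys
$$b\eta/2\le\Delta\le g_0/4.\tag{4}$$

In the space $V$ of Lemma 4, the vectors orthogonal to both $f$ and $h$ form a subspace of dimension at least $D-1$. Choose unit vectors $v_1,\dots,v_D$ in it with $\langle v_i,v_j\rangle_k=-1/(D-1)$ for $i\ne j$. Lemma 4 provides distributions $P_i$ with $\psi_{P_i}=\psi_{P_0}+rv_i$.

The family is $\{Q,P_1,\dots,P_D\}$. Since $\hat f(P_i)=\hat f(P_0)\le-b$, every round that does not select $Q$ loses $\Delta$.

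**Step 2: the covariances.** For all $i\ge1$,
$$\hat k(Q,P_i)=\chi:=e^{-a-a^2/D},\qquad\frac1D\sum_{j=1}^D\hat k(P_i,P_j)=\tau:=e^{-2a}\,\frac{e^{2a}+(D-1)e^{-2a/(D-1)}}D .$$
From $1+x\le e^x\le1+x+x^2$ for $|x|\le1$, we get
$$1\le e^{2a}\tau\le1+\frac{4a^2}{D-1}\le e^{5a^2/D}.$$
Define $\rho=\chi/\tau$ and $\kappa=1-\chi^2/\tau$. Then $\rho\in[e^{a-6a^2/D},e^a]$ and $1-\kappa\in[e^{-7a^2/D},e^{-2a^2/D}]$. Hence
$$1+a/2\le\rho\le2,\qquad a^2/D\le\kappa\le7a^2/D.\tag{5}$$
In particular $\kappa\le\sigma^2$. Set $N=\lceil\sigma^2/\kappa\rceil$, so that $\theta:=\kappa N/\sigma^2\in[1,2]$.

**Step 3: two events.** Let $E_1$ be the event that $Q$ is selected at least $N$ times and its first $N$ noise terms have average above $g_0/4$. The sub-Gaussian martingale bound gives
$$\mathbb P(E_1)\le\exp\big(-Ng_0^2/(32R^2)\big).$$

Let $T_t$ count the rounds up to $t$ that do not select $Q$, and let $S_t$ be the sum of their noise terms. Let $E_2$ be the event that $S_t+T_tg_0/2\le-Ng_0$ for some $t$. The process $\exp(-g_0R^{-2}(S_t+T_tg_0/2))$ is a supermartingale starting at one. Ville's inequality gives
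$$\mathbb P(E_2)\le\exp(-Ng_0^2/R^2).$$

By (5), $Ng_0^2\ge D\sigma^2b^2/1792$. So $\mathbb P(E_1\cup E_2)\le2\exp(-2^{-16}D\sigma^2b^2/R^2)$.

**Step 4: outside these events, $Q$ is selected at most $N$ times.** Suppose that $E_1$ does not occur, that $Q$ has been selected exactly $N$ times by round $t$, and that it is selected again in round $t+1$. We show that $E_2$ occurs.

Write $\mu=\hat\mu_t=\sum_{j\le t}w_j\hat k(P_{x_j},\cdot)$. The coefficients satisfy $\sigma^2w_j=y_j-\mu(P_{x_j})$. Let $w_Q$ be their sum over the rounds that selected $Q$, and $w_P$ their sum over the other rounds. Then
$$\mu(Q)=w_Q+\chi w_P,\qquad\frac1D\sum_i\mu(P_i)=\chi w_Q+\tau w_P,$$
and consequently
$$\mu(Q)=\frac\rho D\sum_i\mu(P_i)+\kappa w_Q.\tag{6}$$

The $N$ observations at $Q$ give $\hat\sigma_t^2(Q)\le\sigma^2/N\le\kappa$. So $\beta_t\hat\sigma_t(Q)\le\sqrt7\,ab/100\le g_0/2$. Since $Q$ maximizes the acquisition function,
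$$\mu(P_i)\le\mu(Q)+g_0/2\qquad\text{for all }i.\tag{7}$$

Let $\bar y$ be the average observation at $Q$. By (4) and the failure of $E_1$,
$$\bar y\le\hat f(P_0)+g_0/2\le-b/2.$$
Put $g=\bar y-\mu(Q)$, so that $w_Q=Ng/\sigma^2$ and $\kappa w_Q=\theta g$. Substituting (7) into (6) and using (5),
$$(\theta-\rho+1)\,g\ge-(\rho-1)\bar y-\rho g_0/2\ge ab/4-g_0=3g_0 .$$
As $0\le\theta-\rho+1\le2$, this forces $g\ge3g_0/2$.

We now bound $w_P$ in two ways. First, (7) gives $\mu(P_i)\le\bar y-g_0\le\hat f(P_0)-g_0/2$. Hence
$$\sigma^2w_P\ge S_t+T_tg_0/2.$$
Second, $\mu(Q)=\bar y-g<0$, so $\chi w_P=\mu(Q)-w_Q\le-Ng_0/\sigma^2$. Since $0<\chi\le1$,
$$\sigma^2w_P\le-Ng_0.$$
Together these inequalities imply $E_2$.

**Step 5: conclusion.** Outside $E_1\cup E_2$ we have $\mathrm{Reg}_n\ge\Delta(n-N)$. Moreover $N\le2\sigma^2/\kappa\le\sigma^2T_0$ with $T_0=2D/a^2$.

For a Matérn kernel, Lemma 3 gives $\lambda\ge cD^{-2\nu/d}$, and so $a\ge cD^{-2-2\nu/d}$. The stated bounds follow from (4) and the definition of $T_0$. ∎

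### B.4 Proof of Theorem 4

**Reduction to monomials.** We have
$$\hat k(P,Q)=e^{-\alpha\|\psi_P\|_k^2}\,k_*(P,Q)\,e^{-\alpha\|\psi_Q\|_k^2},\qquad k_*(P,Q)=e^{2\alpha\langle\psi_P,\psi_Q\rangle_k}.$$
By Lemma 1(c), the information gains of $\hat k$ and $k_*$ agree up to a factor $e^{2\alpha}$.

Suppose $2\alpha k\preceq\sum_je_j\otimes e_j$, where the $e_j$ are continuous and the series converges uniformly. Integration against measures and entrywise powers both preserve the order between positive semidefinite kernels. Thus
$$k_*\preceq\sum_{\mathbf r}Z_{\mathbf r}\otimes Z_{\mathbf r},\qquad Z_{\mathbf r}(P)=\prod_j\frac{(\mathbb E_Pe_j)^{r_j}}{\sqrt{r_j!}},\tag{8}$$
where $\mathbf r$ ranges over finitely supported multi-indices. Reversing the hypothesis reverses (8).

Let $\langle\cdot\rangle$ denote the average over a design $P_1,\dots,P_n$. For $q\in(0,1]$, Lemma 1(d) and $\ln(1+x)\le x^q/q$ give
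$$I_n\le\frac{(n/\sigma^2)^q}q\,\Sigma_q,\qquad\Sigma_q=\sum_{\mathbf r}\langle Z_{\mathbf r}^2\rangle^q.\tag{9}$$
Such $\ell^q$ summation over monomials is familiar from parametric approximation [18].

**Wavelets for (a).** The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $H^s$ with $s=\nu+d/2$, up to equivalence of norms [16]. Take a compactly supported orthonormal wavelet basis $(\varphi_j)$ of regularity above $s$. Let $l(j)\ge0$ be the level of $\varphi_j$, with the scaling functions at level zero.

The squared $H^s$ norm of $g$ is equivalent to $\sum_j2^{2sl(j)}\langle g,\varphi_j\rangle_{L^2}^2$ [19]. Equivalent RKHS norms give kernels that dominate each other up to constants. So (8) holds with $e_j=C2^{-sl(j)}\varphi_j$, and its reverse holds with $e_j=c2^{-sl(j)}\varphi_j$.

Each $\varphi_j$ is supported in a cube $U_j$ of side $C2^{-l(j)}$, and $|\varphi_j|\le C2^{dl(j)/2}$. We keep only the cubes meeting $\Omega$, of which there are at most $C2^{dl}$ at level $l$. A point, or a cube of level at least $l$, meets at most $C$ cubes of level $l$.

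**Upper bound in (a).** We have $(\mathbb E_Pe_j)^2\le b_jP(U_j)^2$ with $b_j=C2^{-2\nu l(j)}$. Let $q=p+\epsilon\le1$ with $\epsilon>0$. The constants below do not depend on $\epsilon$.

Given $\mathbf r$, scan its support from the finest level to the coarsest, and keep each index whose cube is disjoint from those already kept. Call the resulting set $A$. Then $\mathbf r=\mathbf 1_A+\mathbf r'$, where $\mathbf r'$ is supported in
$$\mathcal N(A)=\{j:\ U_j\cap U_i\ne\emptyset\text{ for some }i\in A\text{ with }l(i)\ge l(j)\}.$$
This set has at most $C|A|$ members at each level. Therefore
$$Z_{\mathbf r}(P)^2\le\prod_{i\in A}b_iP(U_i)^2\prod_j\frac{b_j^{r_j'}}{r_j'!},\qquad\sum_{\mathbf r'}\prod_j\Big(\frac{b_j^{r_j'}}{r_j'!}\Big)^q\le\prod_{j\in\mathcal N(A)}(1+Cb_j^q)\le C^{|A|}.$$
Listing $A$ as an ordered tuple gives
$$\Sigma_q\le1+\sum_{m\ge1}\frac{C^m}{m!}\sum_{l_1,\dots,l_m}\ \sum_{i_1,\dots,i_m}\Big\langle\prod_{h=1}^mb_{i_h}P(U_{i_h})^2\Big\rangle^q,$$
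where the innermost sum is over tuples of pairwise disjoint cubes with levels $l_1,\dots,l_m$.

Disjoint cubes have total mass at most one, so $\prod_hP(U_{i_h})\le m^{-m}$. Bounded overlap gives $\sum_{i_1,\dots,i_m}\prod_hP(U_{i_h})\le C^m$. There are at most $C^m\prod_h2^{dl_h}$ tuples. By Hölder's inequality, the innermost sum is at most
$$C^mm^{-mq}\prod_h2^{l_h(d(1-q)-2\nu q)}=C^mm^{-mq}\prod_h2^{-(2\nu+d)\epsilon l_h}.$$
Summing over the levels and using $m^{-mq}\le(m!)^{-p}$, we obtain
$$\Sigma_q\le\sum_{m\ge0}\frac{(C/\epsilon)^m}{(m!)^{1+p}}\le\Big(\sum_{m\ge0}\frac{(C/\epsilon)^{m/(1+p)}}{m!}\Big)^{1+p}\le\exp\big(C\epsilon^{-1/(1+p)}\big).$$
Taking $\epsilon=(\ln n)^{-(1+p)/(2+p)}$ in (9) proves the upper bound.

**Lower bound in (a).** Split $\Omega$ into $m=2^{dh}$ equal subcubes, where $m\le\sqrt{\ln n}$ is chosen below. Let $P=\frac1m\sum_i\delta_{u_i}$, where the $u_i$ are independent and $u_i$ is uniform in subcube $i$.

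There is a constant $l_0$ such that, for every $l\ge0$, the interior of each subcube contains the supports of at least $2^{dl}$ wavelets of level $h+l_0+l$. Choose one such wavelet $j_i$ in each subcube, with offsets satisfying $l_1+\dots+l_m=L$. The corresponding feature in the reverse of (8) is
$$Z(P)=m^{-m}\prod_ie_{j_i}(u_i).$$
Different choices give orthogonal random variables. Since $2s=d/p$, each has second moment
$$\lambda=c_1^m\,m^{-(1+1/p)m}\,2^{-dL/p}$$
for a constant $c_1>0$.

Let $L$ be the largest integer with $n\lambda\ge2e\sigma^2$. Then $2^{dL}\ge c^mn^pm^{-(1+p)m}$. Also $L\asymp\ln n$ for large $n$, uniformly in $m\le\sqrt{\ln n}$. The number of features is at least
$$2^{dL}\binom{L+m-1}{m-1}\ge2^{dL}\Big(\frac Lm\Big)^{m-1}\ge\frac{n^p}L\Big(\frac{c_2\ln n}{m^{2+p}}\Big)^m .$$
Choose $m$ as the largest power of $2^d$ with $m^{2+p}\le(c_2/e)\ln n$, so that $m\asymp(\ln n)^{1/(2+p)}$. Keep $J=\lfloor n^pe^m/L\rfloor$ features. For large $n$ we have $J\le n/2$.

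Draw $n$ independent copies of $P$, and let $\mathbf Z$ be the $n\times J$ feature matrix. By Cauchy–Binet and independence of the rows,
$$\mathbb E\det(\mathbf Z^T\mathbf Z)=\frac{n!}{(n-J)!}\,\lambda^J\ge(e\sigma^2)^J.$$
Some design therefore has $\Lambda(\mathbf Z\mathbf Z^T)\ge\ln\det(\sigma^{-2}\mathbf Z^T\mathbf Z)\ge J$. Hence
$$\ln\Gamma_n\ge p\ln n+m-O(\ln\ln n),$$
which proves the lower bound.

**Upper bound in (b).** We use a Chebyshev majorant, as in [10]. The kernel is analytic near $\Omega\times\Omega$. Its coefficients in the tensor Chebyshev basis $T_j\otimes T_{j'}$, with $j,j'\in\mathbb N^d$, are therefore at most $Ce^{-c(|j|+|j'|)}$ in absolute value, where $|j|=j_1+\dots+j_d$. By Cauchy–Schwarz,
$$2\alpha k\preceq\sum_jb_j\,T_j\otimes T_j,\qquad b_j=Ce^{-c|j|},\qquad|T_j|\le1.$$

Put $c'=c/2$. For all but finitely many $j$ we have $b_j\le e^{-c'(|j|+1)}$. For the remaining $j$, we have $b_j^r/r!\le Ce^{-c'r(|j|+1)}$ for all $r$. Thus
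$$\Sigma_q\le C\prod_j\big(1-e^{-c'q(|j|+1)}\big)^{-1}.$$
Expanding the logarithm and using $e^{-x}(1-e^{-x})^{-d}\le Cx^{-d}$ gives
$$\ln\Sigma_q\le C+\sum_{r\ge1}\frac{e^{-c'qr}}{r(1-e^{-c'qr})^d}\le Cq^{-d}.$$
Taking $q=(\ln n)^{-1/(d+1)}$ in (9) proves the upper bound.

**Lower bound in (b).** Apply Lemmas 3 and 4 to a grid of $L^d$ points with spacing $1/L$. Let $D=L^d-1$, and let $v_1,\dots,v_D$ be an orthonormal basis of $V$. For $r=e^{-CL}$, all $2^D$ vectors $\psi_{P_0}+r\sum_i\pm v_i$ are embeddings of probability measures.

Their Gram matrix under $\hat k$ is
$$\begin{pmatrix}1&e^{-4\alpha r^2}\\e^{-4\alpha r^2}&1\end{pmatrix}^{\otimes D},$$
whose least eigenvalue is $(1-e^{-4\alpha r^2})^D\ge e^{-CL^{d+1}}$. Repeating each measure $\lfloor n/2^D\rfloor$ times multiplies these $2^D$ eigenvalues by $\lfloor n/2^D\rfloor$.

Take $L=\lfloor c(\ln n)^{1/(d+1)}\rfloor$ with $c$ small. For large $n$, all $2^D$ eigenvalues then exceed $\sigma^2$. Adding design points cannot decrease the information gain, so
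$$\Gamma_n\ge2^{D-1}\ln2\ge\exp\big(c(\ln n)^{d/(d+1)}\big).\qquad∎$$
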